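# ON THE GUIGNARD CONSTRAINT QUALIFICATION AND STRONG STATIONARITY FOR MPECS WITH ISOTROPIC RANDOM GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flegel and Kanzow showed that a mathematical program with equilibrium constraints (MPEC) satisfies the Guignard constraint qualification (CQ) if its active gradients are linearly independent, so that B-stationary points are strongly stationary. We examine how far these statements extend to points with $k\ge1$ independent relations among the active gradients. We assume that the gradients are random and isotropic and that the MPEC-Abadie CQ holds. Let $b\ge1$ be the number of biactive pairs and $N$ the number of sign-constrained multipliers. The probability that Guignard CQ holds while Abadie CQ fails is at most $2^{-b}$. Strong stationarity survives much longer. Given B-stationarity, its probability is at least $1-Cbk^2/N^2$ and, for $k\le cN$, at most $C\exp(-cbk^2/N^2)$, where $c,C>0$ are absolute constants. For $N=2b$, the transition thus occurs when $k$ is of order $\sqrt b$.

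**Key Words.** Mathematical programs with equilibrium constraints, Guignard constraint qualification, strong stationarity, B-stationarity, random cones

# 1 Introduction

We study the program

$$\begin{aligned}\min\quad& f(z)\\ \text{s.t.}\quad& g(z)\le0,\quad h(z)=0,\\ & G(z)\ge0,\quad H(z)\ge0,\quad G(z)^TH(z)=0\end{aligned}\tag{1}$$

with continuously differentiable data on $\mathbb R^n$, known as a mathematical program with equilibrium constraints (MPEC).

Flegel and Kanzow [6] observed that the Abadie constraint qualification (ACQ) is rarely available for (1), and proposed the Guignard constraint qualification (GCQ) in its place. They derived GCQ from linear independence of the active gradients (MPEC-LICQ) [6, Theorem 4.5]. More generally, they derived it from MPEC-ACQ and an assumption (A2) due to Pang and Fukushima [12], see [6, Theorem 4.7]. Under GCQ, every B-stationary point is strongly stationary [6, Theorem 4.2]. One linear program then replaces the exponentially many that describe B-stationarity.

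The message of [6] is that GCQ usually holds. For a single generic MPEC this is true, because MPEC-LICQ is generic [14]. But (A2), like the later conditions of Benko and Gfrerer [2], is meant for points at which MPEC-LICQ fails, and there a minimizer need not be strongly stationary [13]. For standard nonlinear programs, the degenerate points of generic parameter families are examined in [8]. For MPECs, we know of no estimate of how much ground lies between the sufficient conditions and the counterexamples.

We give such estimates. In Section 2 we fix the rank defect $k$ of the active gradients, assume MPEC-ACQ, and draw the gradients from an orthogonally invariant distribution. All our probabilities refer to this model. Let $b\ge1$ be the number of biactive pairs and $N$ the number of sign-constrained multipliers.

Section 3 shows that the sufficient conditions of [6] can hardly be improved. For every $k\ge1$, the instances that satisfy GCQ but not (A2) have probability at most $2^{-b}$.

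The implication from B-stationarity to strong stationarity can be extended much further. It is governed by

$$\xi:=bk^2/N^2 .$$

After some geometric preparation in Section 4, we prove in Section 5 that a B-stationary point is strongly stationary with probability at least $1-C\xi$. If $k\le cN$, this probability is also at most $C\exp(-c\xi)$. In particular, let $N=2b$ and $1\le k=o(b)$. Then a typical B-stationary point violates GCQ. It is strongly stationary if $k\ll\sqrt b$, and it is not if $k\gg\sqrt b$.

Our counting arguments go back to Wendel [15]; see [11] for their use in linear programming. The random cones of Section 4 were studied in [5, 9], where first and second moments of several size functionals are computed. We need estimates of higher order that are uniform in the dimension.

We close with some notation. For a feasible point $z^*$, let $\mathcal I_g$ index the active inequalities $g_i\le0$. Let $\alpha$, $\beta$ and $\gamma$ contain the indices $i$ for which, at $z^*$, only $G_i$ vanishes, both $G_i$ and $H_i$ vanish, and only $H_i$ vanishes, respectively. Thus $b=|\beta|\ge1$ and $N=|\mathcal I_g|+2b$. A *Gaussian* vector or matrix has independent standard normal entries. We put $W(M,k):=\sum_{i=0}^k\binom Mi$, which is zero for $k<0$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

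# 2 Isotropic Degenerate Points

Let $A\in\mathbb R^{\nu\times n}$ have as its rows the gradients at $z^*$

$$-\nabla g_i\ (i\in\mathcal I_g),\quad \nabla G_i,\ \nabla H_i\ (i\in\beta),\qquad\text{and}\qquad \nabla h_i,\quad \nabla G_i\ (i\in\alpha),\quad \nabla H_i\ (i\in\gamma).$$

The rows of the first group are indexed by a set $E$ of size $N$. The *defect* is $k:=\nu-\operatorname{rank}A$, so MPEC-LICQ means $k=0$. The two elements of $E$ that belong to one $i\in\beta$ form a *pair* and are called *partners*. A *selection* is a set $\sigma\subseteq E$ obtained by deleting one element of each pair.

Let $\mathcal T$ be the tangent cone of the feasible set at $z^*$. The linearized cone is

$$\mathcal T^{lin}=\{d\mid (Ad)_e\ge0\ \ \forall e\in E,\quad (Ad)_e=0\ \ \forall e\notin E\}.$$

The conditions used in [6] read as follows.

- *ACQ* means $\mathcal T=\mathcal T^{lin}$, and *GCQ* means $\overline{\operatorname{conv}\mathcal T}=\mathcal T^{lin}$.
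- *MPEC-ACQ* means that $\mathcal T$ consists of those $d\in\mathcal T^{lin}$ for which the support of $Ad$ contains no pair. It holds for affine constraints.
- *(A2)* means that every pair has an element $e$ such that $(Ad)_e$ vanishes on $\mathcal T^{lin}$ or the $e$-th unit vector lies in the range of $A$.

Put $\Lambda:=\{\lambda\mid A^T\lambda=\nabla f(z^*)\}$. The point $z^*$ is *strongly stationary* if $\lambda_E\ge0$ for some $\lambda\in\Lambda$. It is *B-stationary* if $\nabla f(z^*)^Td\ge0$ on $\mathcal T$. Under MPEC-ACQ, Farkas' lemma shows that this holds exactly if every selection $\sigma$ admits some $\lambda\in\Lambda$ with $\lambda_\sigma\ge0$. We denote these two events by $\mathcal S$ and $\mathcal B$, and note that $\mathcal S\subseteq\mathcal B$.

The following isotropy assumption is in force throughout.

**(I)** The data of (1) are random, while $z^*$, its index sets and $k$ are fixed. Almost surely, MPEC-ACQ holds and $\nabla f(z^*)$ is a nonzero vector in the row space of $A$. For every orthogonal $O\in\mathbb R^{\nu\times\nu}$, the pair $(OA,\nabla f(z^*))$ has the same distribution as $(A,\nabla f(z^*))$.

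For example, (I) holds if the constraints are affine, $\nu=n+k$, and $A$ and $\nabla f(z^*)$ are independent and Gaussian. The next lemma shows that all models satisfying (I) give the same answers.

**Lemma 2.1** *In computing joint probabilities of ACQ, GCQ, (A2), $\mathcal S$ and $\mathcal B$ under (I), we may assume that*

$$\Lambda=\{\lambda(t)\mid t\in\mathbb R^k\},\qquad \lambda_e(t)=a_e^T(1,t),\tag{2}$$

*where $a_1,\dots,a_\nu\in\mathbb R^{k+1}$ are independent Gaussian vectors.*

**Proof.** Write $\Lambda=\bar\lambda+\ker A^T$ with $0\ne\bar\lambda\perp\ker A^T$. Under MPEC-ACQ, the first three properties depend only on $\operatorname{range}A=(\ker A^T)^\perp$. The last two do not change if $\Lambda$ is multiplied by a positive number. Hence all five depend only on $(\bar\lambda/\|\bar\lambda\|,\ker A^T)$. The orthogonal group acts transitively on such pairs, so they carry only one invariant distribution. Both (I) and (2) produce it. $\square$

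From now on we work with (2), and write $\mathbb P_k$ when the dimension matters. Let $v_e\in\mathbb R^k$ consist of the last $k$ entries of $a_e$. For $D\subseteq E$ put

$$P(D):=\{t\mid\lambda_D(t)\ge0\},\qquad K(D):=\{u=(u_0,\dots,u_k)\mid u_0>0,\ a_e^Tu\ge0\ \ \forall e\in D\}.$$

Thus $K(D)$ consists of the positive multiples of $\{1\}\times P(D)$. The event $\mathcal S$ says that $K(E)\neq\emptyset$, and $\mathcal B$ says that $K(\sigma)\ne\emptyset$ for every selection $\sigma$.

For $F\subseteq D$ with $|F|\le k$, let $t_F$ be the solution of $\lambda_F(t)=0$ of least norm, and let $u_F:=(1,t_F)/\|(1,t_F)\|$. We denote by $\mathcal S(F,D)$ the event that $t_F$ is the point of least norm in $P(F)$ and lies in $P(D)$.

**Lemma 2.2** *Let $|D|=M$. Up to null sets, the events $\mathcal S(F,D)$ partition the event $K(D)\ne\emptyset$, and each has probability $2^{-M}$.*

**Proof.** Almost surely, no $k+1$ of the $\lambda_e$ have a common zero, any $k$ or fewer of the $v_e$ are linearly independent, and $\lambda_e(t_F)\neq0$ whenever $e\notin F$. Then $\mathcal S(F,D)$ says exactly that $P(D)\neq\emptyset$ and that $F$ is the active set at its point of least norm.

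Write $t_F=\sum_{e\in F}\mu_ev_e$. No $\mu_e$ vanishes, since otherwise $t_F=t_{F\setminus\{e\}}$. The event $\mathcal S(F,D)$ requires $\mu_e>0$ for $e\in F$ and $\lambda_e(t_F)>0$ for $e\in D\setminus F$. Replacing one $a_e$ by $-a_e$ preserves the distribution and reverses only the condition belonging to $e$. Hence the probability is $2^{-M}$. $\square$

In particular, we recover Wendel's formula [15],

$$\mathbb P_k(K(D)\ne\emptyset)=2^{-M}W(M,k).\tag{3}$$

Since $\binom M{i-1}\le\frac{2k}M\binom Mi$ for $i\le k\le M/4$, we also have

$$W(M,k-q)\le(2k/M)^q\,W(M,k)\quad\text{and}\quad W(M,k)\le2\binom Mk\qquad(1\le k\le M/4).\tag{4}$$

**Remark.** Let $\Gamma$ be an independent Gaussian $q\times(k+1)$ matrix with $q\le k$. Choose an orthonormal basis of $\ker\Gamma$ whose first vector points along the projection of $(1,0,\dots,0)$. In this basis, the sets $K(D)\cap\ker\Gamma$ have the same joint distribution as the sets $K(D)$ under $\mathbb P_{k-q}$. We call this the *restriction property*.

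# 3 Guignard Constraint Qualification

Let $k\ge1$. The image of $\mathcal T^{lin}$ under $d\mapsto(Ad)_E$ is

$$\mathcal C:=\Big\{s\in\mathbb R^E\ \Big|\ s\ge0,\ \sum_{e\in E}s_ev_e=0\Big\}.$$

We call the support of an extreme ray of $\mathcal C$ a *circuit*. In the next two statements we assume that any $k$ or fewer of the $v_e$ are linearly independent, as is the case almost surely. Then every circuit has $k+1$ elements, and its vectors positively span $\mathbb R^k$.

**Lemma 3.1** *The following hold:*

- *(i) GCQ holds if and only if no circuit contains a pair.*
- *(ii) If there is no circuit, then ACQ and (A2) hold. Otherwise both fail, and every $e\in E$ lies in a circuit.*
- *(iii) If $e\ne e'$ lie in no common circuit and $Z$ is a circuit containing $e$, then $(Z\setminus\{e\})\cup\{e'\}$ is a circuit.*

**Proof.** (i) By MPEC-ACQ, $\mathcal T$ is invariant under adding elements of $\ker A$, and its image is the union of the faces of $\mathcal C$ supported on selections. The convex hull of this union is the polyhedral cone generated by the extreme rays whose supports contain no pair. It equals $\mathcal C$ exactly if no extreme ray is left out.

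(ii) If $\mathcal C=\{0\}$, then $\mathcal T=\mathcal T^{lin}=\ker A$, and both conditions hold. Otherwise the $v_e$ positively span $\mathbb R^k$, so $\mathcal C$ contains a strictly positive vector. Hence ACQ fails, every $e$ lies in a circuit, and no $(Ad)_e$ with $e\in E$ vanishes on $\mathcal T^{lin}$. Since $v_e\ne0$, the $e$-th unit vector is not in the range of $A$. Thus (A2) fails.

(iii) The vectors of $\mathcal C$ supported in $Z\cup\{e'\}$ form a pointed cone in a two-dimensional space. One of them has $s_{e'}>0$, because $Z$ positively spans $\mathbb R^k$. So this cone has an extreme ray whose support contains $e'$. That support omits $e$ and has $k+1$ elements. $\square$

Part (iii) makes GCQ very sensitive to signs.

**Proposition 3.2** *Consider the $2^b$ configurations obtained by changing the signs of the vectors $v_e$ that belong to $H_i$, $i\in\beta$. At most one of them has a circuit but no circuit containing a pair.*

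**Proof.** We name the elements of $E$ after their constraints. Suppose that two such configurations differ in the sign of $v_{H_i}$. In the first, choose a circuit containing $G_i$. By Lemma 3.1 (iii), we may replace each $H_j$ in it by $G_j$. The result $Z$ contains no $H_j$ and is therefore a circuit of both configurations.

Now exchange $G_i$ for $H_i$ in each of them. It follows that both $v_{H_i}$ and $-v_{H_i}$ are positive combinations of the basis $\{v_e\mid e\in Z\setminus\{G_i\}\}$, which is impossible. $\square$

We can now bound the gain from any improvement of [6, Theorem 4.7].

**Theorem 3.3** *Let (I) hold with $k\ge1$. Then (A2) and ACQ are almost surely equivalent, and*

$$\mathbb P(\mathrm{ACQ})=2^{1-N}W(N-1,k-1),\qquad \mathbb P(\mathrm{GCQ}\text{ holds and }\mathrm{ACQ}\text{ fails})\le2^{-b}.$$

*For $k=1$ we have $\mathbb P(\mathrm{GCQ})=2^{-b}$.*

**Proof.** The equivalence is Lemma 3.1 (ii). By Gordan's theorem, $\mathcal C=\{0\}$ exactly if the $v_e$ lie in an open half-space through the origin. The formula is then (3) in dimension $k-1$, with one of the $v_e$ as the first axis. The inequality follows from Proposition 3.2, since sign changes preserve the distribution. For $k=1$, Lemma 3.1 (i) says that $v_e$ and $v_{e'}$ have the same sign for each of the $b$ pairs. $\square$

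GCQ is also rare among the points of interest, namely the B-stationary ones.

**Corollary 3.4** *Let (I) hold with $k\ge1$ and $\mathcal I_g=\emptyset$. Then $\mathbb P(\mathrm{GCQ}\mid\mathcal B)\le(2k+1)/(2b-1)$.*

**Proof.** GCQ and $\mathcal B$ imply $\mathcal S$, so it suffices to bound $\mathbb P(\mathrm{GCQ}\mid\mathcal S)$. Theorem 3.3, (3) and $\binom{N-1}{i-1}=\frac iN\binom Ni$ give $\mathbb P(\mathrm{ACQ})\le(2k/N)\,\mathbb P(\mathcal S)$.

Suppose that ACQ fails. By Lemma 3.1 (iii), being equal or lying in no common circuit is an equivalence relation on $E$, and it has at least two classes. Under GCQ each class is a union of pairs. Permuting the $a_e$ changes neither their distribution nor the events $\mathcal S$ and ACQ. We may therefore fix the vectors and regard the pairs as a uniformly random perfect matching of $E$.

A class of odd size is never a union of pairs. For a class of size $2i$, where $1\le i<b$, the probability is $\binom bi/\binom{2b}{2i}\le1/(2b-1)$. Adding the two contributions proves the claim. $\square$

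# 4 The Size of the Multiplier Cone

To compare $\mathcal S$ with $\mathcal B$, we need to know how random hyperplanes meet $K(D)$. In this section $|D|=M$ and $1\le k\le M/4$. We put $\tau:=k/M$ and $K:=K(D)$. All probabilities and all $L^q$ norms $\|\cdot\|_q$ are conditional on $K\ne\emptyset$.

Let $u:=u_F$, where $F$ is the set for which $\mathcal S(F,D)$ occurs. Define

$$Q:=\{x\in u^\perp\mid u+x\in K\},\qquad \rho:=\sup_{x\in Q}\|x\|,\qquad \omega:=\mathbb E_y\sup_{x\in Q}y^Tx,$$

where $y$ is Gaussian. The set $Q$ is convex and contains $0$. If it is unbounded, then $\rho=\omega=\infty$. If it is bounded, then $K$ consists of the positive multiples of $u+Q$. Indeed, any $w\in K$ with $u^Tw\le0$ would give the recession direction $w-(u^Tw)u\ne0$ of $Q$.

We use two known results.

**(T1)** (See [3, Appendix A2].) Take $n'\ge8/\varepsilon$ independent points from a distribution on $\mathbb R^k$. The probability that some open half-space of measure greater than $\varepsilon$ contains none of them is at most $2W(2n',k+1)\,2^{-\varepsilon n'/2}$.

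**(T2)** (See [7] and [4, Theorem 5.6].) For fixed bounded $Q$ and a Gaussian matrix $\Gamma$ with $q$ rows,

$$\mathbb E\min_{\|\theta\|=1}\sup_{x\in Q}\theta^T\Gamma x\ge\omega-\sqrt q\,\rho,\qquad \mathbb E\sup_{x\in Q}\|\Gamma x\|\le\omega+\sqrt q\,\rho.$$

Each of these two random variables deviates from its mean by more than $s$, in a given direction, with probability at most $\exp(-s^2/2\rho^2)$.

We also note that a standard normal $\zeta$ satisfies

$$\mathbb P(|\zeta|\le s)\ge0.4\,s\qquad(0\le s\le1).\tag{5}$$

The first estimate below is of a type known in learning theory [10]. For the second we combine (3) with the argument behind Dvoretzky's theorem.

**Lemma 4.1** *For every integer $1\le q\le3k$,*

$$\|\min(\rho,1)\|_q\le C\tau\qquad\text{and}\qquad\|\min(\omega,\sqrt q)\|_q\le C\sqrt q\,\tau.$$

**Proof.** Condition on $\mathcal S(F,D)$ and on the vectors $a_e$ with $e\in F$. The remaining vectors, at least $3M/4$ in number, are independent. They have the form $a_e=\eta_eu+y_e$, where $\eta_e$ is distributed as $|\zeta|$ and $y_e$ is an independent Gaussian vector in $u^\perp$.

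Let $0<s\le1$, and let $n'$ count those with $\eta_e\le s$. If $x\in Q$ and $\|x\|>s$, then none of the corresponding $y_e$ lies in $\{y\mid y^Tx<-\|x\|\}$, a half-space of measure greater than $1/8$. We have $W(2n',k+1)\le100^{k+1}(1.01)^{2n'}$. So (T1) gives

$$\mathbb P(\rho>s\mid n')\le2\cdot100^{k+1}\exp(-n'/50),$$

a bound which is trivial for $n'<64$. By (5), $n'$ is binomial with mean at least $0.3\,sM$. Averaging gives $\mathbb P(\rho>s)\le\exp(Ck-csM)$. Thus $\min(\rho,1)$ is stochastically dominated by $(Ck+X)/(cM)$ with $X$ standard exponential. Since $\|X\|_q\le q\le3k$, the first estimate follows.

For the second, let $\Gamma$ be an independent Gaussian $q\times(k+1)$ matrix, and put $p_q:=\mathbb P(K\cap\ker\Gamma\ne\emptyset\mid K)$. The restriction property, (3) and (4) yield

$$\mathbb E\,p_q=W(M,k-q)/W(M,k)\le(2\tau)^q.\tag{6}$$

This also holds for $q>k$, where $p_q=0$.

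Suppose that $\rho\le1$ and $\omega>8\sqrt q\,\rho$. By (T2), with probability at least $1/2$ the support function of $\Gamma Q$ is at least $\omega-4\sqrt q\,\rho\ge\omega/2$ on the unit sphere. In that case $\Gamma Q$ contains the open ball of radius $\omega/2$ about $0$. The Gaussian vector $\Gamma u$ is independent of $\Gamma Q$, and $-\Gamma u\in\Gamma Q$ implies $K\cap\ker\Gamma\ne\emptyset$. Applying (5) to each coordinate of $\Gamma u$, we get

$$p_q\ge\tfrac12\big(0.2\min(\omega/\sqrt q,1)\big)^q.$$

In all other cases $\min(\omega/\sqrt q,1)\le8\min(\rho,1)$. Hence we always have

$$\min(\omega/\sqrt q,1)^q\le C^q\big(p_q+\min(\rho,1)^q\big).$$

Now take expectations and use (6) and the first estimate. $\square$

Our first consequence is that $K$ is rarely cut by several given hyperplanes.

**Lemma 4.2** *Let $1\le j\le k$. The probability that each of $2j$ linear hyperplanes with further independent Gaussian normals meets $K$ is at most $(Cj\tau^2)^j$.*

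**Proof.** If $Q$ is bounded, the hyperplane $y^\perp$ meets $K$ exactly if $-y^Tu\in y^TQ$. The interval $y^TQ$ has mean length $2\omega$ and is independent of the standard normal $y^Tu$. So, given $K$, one hyperplane meets $K$ with probability at most $\min(\omega,1)$. This is trivially true for unbounded $Q$ as well. Apply Lemma 4.1 with $q=2j$. $\square$

For the opposite direction we must show that a subspace rarely misses $K$ narrowly. We begin with a statement about a fixed convex set. The orthogonal projection onto a subspace $U$ is denoted by $\pi_U$.

**Lemma 4.3** *Let $d=j+r$ with $j,r\ge1$. Let $L\subseteq\mathbb R^d$ be a nonempty convex set in the ball of radius $R$ about $0$, and let $0<\delta\le R$. For an $r$-dimensional subspace $U$ put*

$$X_U:=\big(L+\{w\in U\mid\|w\|\le\delta\}\big)\setminus(L+U^\perp).$$

*If $U$ is uniformly distributed, then $\mathbb E\operatorname{vol}(X_U)\le(CR/\sqrt d)^d(\delta/R)^{j/2}$.*

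**Proof.** The convex function $p\mapsto\operatorname{dist}(\pi_Up,\pi_UL)$ is positive on $X_U$, except on a null set which we discard. Its gradient $\theta(p)$ is then a unit vector in $U$. Since $\theta$ is monotone, the map $p\mapsto p':=p+R\theta(p)$ does not decrease distances. Hence it does not decrease volume.

For $p\in X_U$ we have

$$\|p'\|\le3R,\qquad \operatorname{dist}(p',L)\le R+\delta,\qquad \theta(p)^T(p'-x)\ge R\quad\forall x\in\overline L.$$

Let $n(p')$ be the unit vector pointing to $p'$ from its nearest point in $\overline L$. The last two inequalities give $\theta(p)^Tn(p')\ge R/(R+\delta)$, and so

$$\|\pi_{U^\perp}n(p')\|^2\le s:=2\delta/R.\tag{7}$$

The function $n(\cdot)$ does not depend on $U$. For fixed $p'\notin\overline L$, the left side of (7) is distributed as $X/(X+Y)$, with independent $X\sim\chi_j^2$ and $Y\sim\chi_r^2$. If $s\le1/2$, then (7) has probability at most

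$$\mathbb P(X\le2sY)\le\mathbb E\exp\Big(\frac Y4-\frac X{8s}\Big)\le2^{r/2}(4s)^{j/2}.$$

For $s>1/2$ the last bound is trivial. We integrate it over the ball $\|p'\|\le3R$, whose volume is at most $(CR/\sqrt d)^d$, and apply Fubini's theorem. $\square$

We now transfer this estimate to $K$.

**Lemma 4.4** *Let $1\le r\le j\le k$. Let $\Gamma_1$ and $\Gamma_2$ be further independent Gaussian matrices with $j$ and $r$ rows. Let $\mathcal N$ be the event that $K\cap\ker\Gamma_2=\emptyset$, although some unit vector $u'\in K$ satisfies*

$$\Gamma_1u'=0\qquad\text{and}\qquad\|\Gamma_2u'\|\le10\sqrt r\,\tau.$$

*Then, with an absolute constant $C_1$,*

$$\mathbb P(\mathcal N)\le\Big(C_1\big((r/j)^{1/4}+\tau\big)\Big)^j\,\tau^{j+r}.$$

**Proof.** Put $d:=j+r\le2j$, $q:=3j$ and $\delta:=20\sqrt r\,\tau$. Let $\Gamma$ consist of the rows of $\Gamma_1$ followed by those of $\Gamma_2$. Let $\mathcal G$ be the event that $\rho\le1$ and $\omega\le\sqrt q$. Lemma 4.1 and Markov's inequality give

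$$\mathbb P(\text{not }\mathcal G)\le2(C\tau)^{3j}\le(C\tau)^j\tau^d.\tag{8}$$

On $\mathcal G\cap\mathcal N$, the vector $u'$ is a positive multiple of some $u+x$ with $x\in Q$ and $\|u+x\|\le2$. Therefore $-\Gamma u\in X_U$, where $L:=\Gamma Q$ and $U:=\{0\}\times\mathbb R^r$. Put $R:=\delta+\sup_{x\in Q}\|\Gamma x\|$.

Given $K$, the vector $\Gamma u$ is independent of $L$ and has density at most $1$. The distribution of $L$ is invariant under rotations, and these leave $R$ unchanged. We may thus treat $U$ as uniformly distributed, and Lemma 4.3 gives

$$\mathbb P(\mathcal G\cap\mathcal N)\le(C/\sqrt d)^d\,\delta^{j/2}\,\mathbb E\big[R^{d-j/2}1_{\mathcal G}\big].$$

By (T2), the $L^q$ norm of $R$ given $K$ is at most $\delta+\omega+C\sqrt q\,\rho$. Lemma 4.1 then yields $\|R1_{\mathcal G}\|_q\le C\sqrt j\,\tau$. Since $d-j/2\le q$, we obtain

$$\mathbb P(\mathcal G\cap\mathcal N)\le C^j(r/j)^{j/4}\tau^d.$$

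Together with (8), this proves the lemma. $\square$

# 5 Strong Stationarity

Probabilities are now unconditional again, unless indicated. The case $k=1$ can be solved exactly.

**Example 5.1** For $k=1$, each condition $\lambda_e(t)\ge0$ defines a half-line. Order the half-lines by their endpoints. The order and the $N$ directions are independent and uniformly distributed. The event $\mathcal S$ occurs for $N+1$ of the $2^N$ patterns of directions.

The event $\mathcal B$ says that any two disjoint half-lines are partners. If $\mathcal S$ fails, this forces exactly two half-lines to be disjoint, and their endpoints are then adjacent. There are $N-1$ such patterns, and the two half-lines are partners with probability $b/\binom N2$. Hence

$$\mathbb P(\mathcal S\mid\mathcal B)=\Big(1+\frac{2b}{N(N+1)}\Big)^{-1}.$$

The next theorem gives a bound of the same form for all $k$. Its first step is the extremal argument familiar from Lovász's colorful Helly theorem, which appears in [1]. Recall that $\xi=bk^2/N^2$.

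**Theorem 5.2** *Let (I) hold with $k\ge1$. Then $\mathbb P(\mathcal S\mid\mathcal B)\ge1-C\xi$.*

**Proof.** We may assume that $\xi$ is smaller than any fixed positive constant. In particular, $k\le N/20$. Then $M:=\lfloor N/4\rfloor$ satisfies $M\ge N/5$ and $k\le M/4$.

Suppose that $\mathcal B$ occurs and $\mathcal S$ does not. Choose a selection $\sigma$ for which $P(\sigma)$ is farthest from the origin, and let $F$ be such that $\mathcal S(F,\sigma)$ occurs. If $\sigma'$ is any selection containing $F$, then $P(\sigma')\subseteq P(F)$, and $P(\sigma')$ contains a point of norm at most $\|t_F\|$. This point must be $t_F$.

Consequently, $\lambda_e(t_F)<0$ is possible only if the partner of $e$ lies in $F$. Let $J'$ be the set of all $e\in E$ with $\lambda_e(t_F)<0$, and let $J\subseteq F$ be the set of their partners. Since $\mathcal S$ fails, $j:=|J|\ge1$.

Every selection has at least $N/2$ elements. For each possible $(F,J)$ we can therefore fix in advance a set $D\supseteq F\setminus J$ of size $M$, disjoint from $J$, such that $D\cup J$ lies in a selection. The following then hold:

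- (a) $\mathcal S(F,D\cup J)$ occurs;
- (b) each of the $2j$ hyperplanes $a_e^\perp$, $e\in J\cup J'$, meets $K(D)$;
- (c) $\lambda_e(t_F)\ge0$ for the $N-M-2j$ elements $e$ of $E$ outside $D\cup J\cup J'$.

Only (b) needs an argument. For $e\in J$, the function $\lambda_e$ vanishes at $t_F\in P(D)$. For $e\in J'$, it is negative at $t_F$. It is also nonnegative somewhere on $P(D)$, because $D\cup\{e\}$ lies in a selection. This proves (b).

We now bound the probability of (a)–(c) for fixed $(F,J)$. Given the vectors indexed by $D\cup J\cup J'$, condition (c) has probability $2^{-(N-M-2j)}$. Next put $i:=|F\setminus J|$, keep $D$, $J$ and $J'$ fixed, and let $F\setminus J$ run through all $i$-element subsets of $D$. The resulting events "(a) and (b)" are equally likely. By Lemma 2.2 they are disjoint, and all of them imply (b). By (3) and Lemma 4.2, conditions (a)–(c) therefore have probability at most

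$$2^{-N}\Big(\frac{Cjk^2}{N^2}\Big)^j\,\frac{W(M,k)}{\binom Mi}.$$

There are at most $(2b)^j/j!$ choices of $J$ and at most $\binom Ni$ choices of $F\setminus J$. The ratio $\binom Ni/\binom Mi$ grows by a factor of at least $4$ with each step in $i$. Hence (4) gives

$$W(M,k)\sum_{i=0}^k\frac{\binom Ni}{\binom Mi}\le4\binom Nk\le4\cdot2^N\,\mathbb P(\mathcal S).$$

Using $j^j\le3^jj!$, we arrive at

$$\mathbb P(\mathcal B\setminus\mathcal S)\le4\,\mathbb P(\mathcal S)\sum_{j\ge1}(C\xi)^j.$$

For small $\xi$ the right side is at most $C\xi\,\mathbb P(\mathcal B)$, which proves the theorem. $\square$

We finally show that the range of Theorem 5.2 cannot be enlarged. The idea is to start from a strongly stationary instance of slightly larger defect. Its multiplier $\lambda(t_F)$ typically vanishes on at least $\xi/2$ complete pairs, so every selection drops that many active constraints. The room gained allows us to impose further equations without losing B-stationarity.

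**Theorem 5.3** *There are absolute constants $c,C>0$ such that, if (I) holds and $1\le k\le cN$, then*

$$\mathbb P(\mathcal S\mid\mathcal B)\le C\exp(-c\xi).$$

**Proof.** Fix $0<\kappa\le1$ with $\kappa^{1/4}\le1/(48C_1)$, and put

$$j:=\lceil\xi/2\rceil,\qquad r:=\lfloor\kappa j\rfloor,\qquad\hat k:=k+r,\qquad M:=N-j,\qquad\tau:=\hat k/M.$$

We may assume that $\xi\ge8$ and $r\ge1$, since otherwise $\xi$ is bounded and there is nothing to prove. Then $r\le j\le\xi\le k$. If $c$ is small enough, we also have $\tau\le\min\{1/10,\,1/(48C_1)\}$.

Consider the vectors $a_e$ in dimension $\hat k$, together with an independent Gaussian $r\times(\hat k+1)$ matrix $\Gamma_2$. By the restriction property,

$$\mathbb P_k(\mathcal B)=\mathbb P_{\hat k}\big(K(\sigma)\cap\ker\Gamma_2\ne\emptyset\ \text{ for every selection }\sigma\big).\tag{9}$$

The number of pairs in a uniformly random $\hat k$-element subset of $E$ has mean

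$$\mu=\frac{b\hat k(\hat k-1)}{N(N-1)}\ge\xi\ge8.$$

Its variance is at most $\mu$, because the inclusions of different pairs are negatively correlated. By Chebyshev's inequality, at least half of all $\hat k$-element sets contain at least $j$ pairs.

Fix such a set $F$ and $j$ pairs in it. Let $\mathcal A_F$ be the event that $\mathcal S(F,E)$ occurs and $\|\Gamma_2u_F\|\le10\sqrt r\,\tau$. Lemma 2.2 and (5) give

$$\mathbb P_{\hat k}(\mathcal A_F)\ge2^{-N}(4\tau)^r.\tag{10}$$

Let $J$ contain one element of each of the $j$ pairs, and put $D:=E\setminus J$. Let $\mathcal A_{F,J}$ be the event that $\mathcal A_F$ occurs but $K(D)\cap\ker\Gamma_2=\emptyset$. This definition makes sense for all $\binom M{\hat k-j}$ sets $F\supseteq J$ of size $\hat k$. The resulting events are equally likely and, up to null sets, disjoint. Each implies that $K(D)\ne\emptyset$ and that the event $\mathcal N$ of Lemma 4.4 occurs, with $u'=u_F$ and with the $a_e$, $e\in J$, as the rows of $\Gamma_1$. Our choice of $\kappa$ and $\tau$ therefore gives

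$$\mathbb P_{\hat k}(\mathcal A_{F,J})\le2^{-M}\,\frac{W(M,\hat k)}{\binom M{\hat k-j}}\,24^{-j}\,\tau^{j+r}.$$

We have $\hat k(\hat k-1)\cdots(\hat k-j+1)\ge(\hat k!)^{j/\hat k}\ge(\hat k/3)^j$. By (4), the quotient above is thus at most $2(3/\tau)^j$. Summing over the $2^j$ choices of $J$, and using $2^{-M}=2^j2^{-N}$, we get

$$\sum_J\mathbb P_{\hat k}(\mathcal A_{F,J})\le2^{-N}\,2^{1-j}\,\tau^r\le2^{-N}\tau^r.\tag{11}$$

By (10) and (11), with probability at least $2^{-N}(3\tau)^r$ the event $\mathcal A_F$ occurs and none of the $\mathcal A_{F,J}$ does. Every selection is contained in one of the sets $E\setminus J$, so the event in (9) then occurs. The events $\mathcal A_F$ are disjoint up to null sets. Summing over $F$ and using (3) and (4), we obtain

$$\mathbb P_k(\mathcal B)\ge\tfrac12\binom N{\hat k}2^{-N}(3\tau)^r\ge\tfrac14(3\tau)^r\,\mathbb P_{\hat k}(\mathcal S).$$

On the other hand, (3) and (4) give $\mathbb P_k(\mathcal S)\le(2\tau)^r\,\mathbb P_{\hat k}(\mathcal S)$. Hence $\mathbb P_k(\mathcal S\mid\mathcal B)\le4(2/3)^r$. Since $r\ge\kappa\xi/2-1$, the theorem follows. $\square$

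Combining the last two theorems with Corollary 3.4 gives the following picture.

**Corollary 5.4** *Consider a sequence of models satisfying (I) with $\mathcal I_g=\emptyset$, $b\to\infty$ and $1\le k=o(b)$. Then $\mathbb P(\mathrm{GCQ}\mid\mathcal B)\to0$, while*

$$\mathbb P(\mathcal S\mid\mathcal B)\to\begin{cases}1&\text{if }k/\sqrt b\to0,\\ 0&\text{if }k/\sqrt b\to\infty.\end{cases}$$

**Remark.** Theorem 5.3 needs some upper bound on $k/N$. If $k\ge(\tfrac12+\varepsilon)N$ for fixed $\varepsilon>0$ and $N\to\infty$, then $\mathbb P(\mathcal S)\to1$ by (3). We have not determined whether the theorem extends to all ratios $k/N$ that stay below $1/2$ by a fixed amount.

# 6 Conclusion

We have measured how far the results of [6] can be improved for isotropic random gradients under MPEC-ACQ. Their sufficient condition for Guignard CQ is nearly best possible: at every positive defect, a weaker condition can add at most $2^{-b}$ to its probability.

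The passage from B-stationarity to strong stationarity holds far more widely than Guignard CQ. It holds with high probability when $k$ is small compared with $N/\sqrt b$. It fails with high probability when $k$ is large compared with this number and at most $cN$. In the latter range, no criterion for strong stationarity can cover more than a vanishing share of the B-stationary points, even if it depends on the objective function.

These statements concern one point of prescribed defect. They do not apply to problems whose degeneracy comes from a special structure, such as repeated or sparse gradients.
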